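# Tight Guarantees for Greedy Deletion Scheduling in Multi-Hop Cognitive Radio Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Greedy schedulers reduce the complexity of back-pressure control in cognitive radio networks. One of them, GWMAX, deletes link-channel pairs until no conflict remains. Xue and Ekici showed that it secures a fraction $1/\Delta$ of the optimal throughput, where $\Delta$ is the maximum degree of the conflict graph. In this paper, we determine how far this guarantee can be improved. With orthogonal channels and one transceiver per node, we show that the worst-case fraction is $\Theta(1/\log\Delta)$, both for the weight of a schedule and for throughput as the control parameter grows. No deletion rule that divides weights by a strictly increasing function of the degree achieves a better order. In addition, we consider non-orthogonal channels whose interference degree is bounded by a sufficiently large constant. There the logarithmic guarantee fails, and the worst-case fraction of the optimal weight is $\exp(-\Theta(\sqrt{\log\Delta}))$.**

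## I. INTRODUCTION

In a cognitive radio network (CRN), secondary users (SUs) transmit on channels licensed to primary users (PUs). Xue and Ekici [1] designed a controller for multi-hop CRNs that approaches the optimal throughput under PU collision constraints. In every slot it needs a maximum weight set of compatible link-channel pairs. They offered two inexpensive substitutes for this step. Greedy Maximal Matching (GMM) adds heavy pairs and guarantees a fraction $1/3$ of the optimum. GWMAX deletes pairs that are light relative to their number of conflicts and guarantees a fraction $1/\Delta$.

GWMAX is due to Sakai, Togasaki and Yamazaki [2], who established its ratio $1/\Delta$ on general weighted graphs. With equal weights it is the classical rule of deleting a vertex of maximum degree, whose ratio on general graphs is also of order $1/\Delta$ [3]. However, wireless conflict graphs have additional structure. Their *interference degree*, the largest number of compatible transmissions that one transmission can block, is often a constant. This property gives constant guarantees for maximal scheduling [4] and for local search [5]. Better constants are known for weighted set packing [6], [7].

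These analyses do not apply to GWMAX. A pair may be deleted because of neighbors that are themselves deleted later, so the output need not even be maximal. Deletion rules have been analyzed for other problems, such as metric $k$-median [8]. To our knowledge, no order better than $1/\Delta$ was known for GWMAX on conflict graphs of CRNs, and a constant guarantee had not been ruled out.

In this paper, we close this gap. Our contributions are the following: (1) In the model of [1], GWMAX obtains a fraction $\Omega(1/\log\Delta)$ of the optimal weight for arbitrary weights. (2) We construct CRNs whose long-run throughput under GWMAX is at most a fraction $(4+o(1))/\log_2\Delta$ of the optimum when the control parameter is large. The same networks defeat every rule that divides weights by a strictly increasing function of the degree. (3) If only a fixed, sufficiently large bound on the interference degree is assumed, the worst-case fraction of the optimal weight is $\exp(-\Theta(\sqrt{\log\Delta}))$.

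Section II describes the model. Section III proves the logarithmic guarantee, and Section IV shows that its order is tight. Non-orthogonal channels are treated in Section V, and Section VI concludes the paper.

## II. NETWORK MODEL

### A. Network Constraints and Control

We adopt the time-slotted model of [1]. Each directed link can access a given set of orthogonal channels. A *link-channel pair* occupies three *resources*: its two end nodes and its channel. Two pairs conflict exactly when they share a resource. A scheduled pair can carry one packet if the PU of its channel is idle.

The PU states form a finite ergodic Markov chain, and $P_l(t)$ is the probability that channel $l$ is idle given the previous state. The collision rate on channel $l$ must not exceed $\rho_l$. This is enforced by the virtual queue
$$X_l(t+1)=[X_l(t)-\rho_l]^++C_l(t),$$
where $C_l(t)$ indicates a collision.

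Let $U_n^c(t)$ be the backlog of commodity $c$ at node $n$. All queues start empty, and a commodity has zero backlog at its sink. A source admits its arrivals exactly when its backlog is at most the control parameter $V$. The pair formed by link $(m,n)$ and channel $l$ has weight
$$\max_c\,[U_m^c(t)-U_n^c(t)]^+\,P_l(t)-(1-P_l(t))X_l(t),\tag{1}$$
and, if scheduled, it serves a maximizing commodity. Pairs of nonpositive weight are discarded.

Let $r^*$ be the maximum total rate in the capacity region of the given sources. As in [1], arrivals are bounded and i.i.d., and each source's arrival rate exceeds its optimal rate. We use one result from that paper.

*Fact 1 ([1, Theorem 2]):* Suppose that in every slot the scheduler obtains at least a fraction $\gamma$ of the maximum total weight (1). Then the queues are bounded, the collision constraints hold, and the throughput is at least $\gamma r^*-B^{SUB}/V$, where $B^{SUB}$ is the constant of [1].

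### B. Conflict Graphs and GWMAX

The *conflict graph* $G$ has a vertex for each pair and an edge for each conflict. Let $W(v)>0$ be the weight of $v$, let $N(v)$ be its neighborhood, and let $\Delta\ge1$ bound the degrees. The interference degree of $G$ is the largest size of an independent set contained in a neighborhood. It is at most 3 in the model above.

The *score* of a vertex $v$ of current degree $d\geq1$ is
$$\frac{W(v)}{d(d+1)}.$$
While an edge remains, GWMAX deletes a non-isolated vertex of minimum score. It outputs the surviving vertices. We write $A$ for their total weight and $W^*$ for the maximum weight of an independent set. All our results hold for every way of breaking ties.

We will use the Caro–Wei bound [9]: every graph has an independent set of size at least $\sum_v 1/(\deg v+1)$.

## III. A LOGARITHMIC GUARANTEE FOR GWMAX

Our first main result is the following.

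*Theorem 1:* Suppose that each vertex uses at most three resources and that two vertices are adjacent exactly when they share one. Then, for all positive weights,
$$A\ge\frac{W^*}{675(1+\ln\Delta)}.\tag{2}$$
Consequently, in the model of Section II, the throughput under GWMAX is at least
$$\frac{r^*}{675(1+\ln\Delta)}-\frac{B^{SUB}}{V}.$$

*Remark 1:* The improvement is in the order of growth. We have not optimized the constant, and (2) overtakes $1/\Delta$ only when $\Delta$ is about 6700.

To prove Theorem 1, we view a run of GWMAX as a flow. For a deleted vertex $v$, let $d_v$ and $\theta_v$ be its degree and score at deletion. For a survivor, set $d_v=0$ and $\theta_v=\infty$. Scores never decrease, so the values $\theta_v$ are nondecreasing in the order of deletion.

Orient an edge as $u\to v$ if $u$ is deleted while $v$ is present, and give it flow $\theta_u$. Define
$$a_v\triangleq\frac{W(v)}{d_v+1},\qquad Z\triangleq\sum_{u\to v}\theta_u=\sum_{v\text{ deleted}}a_v.$$
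Thus $a_v=\theta_vd_v$ is the outflow of a deleted vertex.

For $j>d_v$, let $\theta_{v,j}$ be the score of the neighbor whose deletion lowers the degree of $v$ from $j$ to $j-1$. Set $\theta_{v,j}=0$ if $j$ exceeds the initial degree of $v$. Since GWMAX chose that neighbor while $v$ was available,
$$\theta_{v,j}\le\frac{W(v)}{j(j+1)}.\tag{3}$$
The *slack* of $v$ is
$$\sigma_v\triangleq\sum_{j>d_v}\Big(\frac{W(v)}{j(j+1)}-\theta_{v,j}\Big)=a_v-\sum_{u:\,u\to v}\theta_u.\tag{4}$$

The first lemma is an exact form of the potential argument of [2].

*Lemma 1:* In every graph, $\sigma_v\ge0$ and $\sum_v\sigma_v=A$.

*Proof:* Nonnegativity follows from (3). Summing (4) gives $(Z+A)-Z$. ■

*Lemma 2:* If the interference degree is at most $k$, then $W^*\le A+2k^2Z$.

*Proof:* Let $u$ be a deleted vertex of an optimal set, and let $d=d_u$. By the Caro–Wei bound and convexity, its $d$ out-neighbors span at least $d(d/k-1)/2$ edges. Adding the $d$ arcs leaving $u$ gives at least $d(d+1)/(2k)$ edges. All are present just before $u$ is deleted, so each has flow at least $\theta_u$. Their total flow is therefore at least $W(u)/(2k)$.

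An edge with endpoint $v$ is counted only for optimal vertices in $N(v)\cup\{v\}$, and there are at most $k$ of these. Hence the deleted optimal vertices weigh at most $2k^2Z$. The other optimal vertices weigh at most $A$. ■

It remains to bound $Z$ in terms of the total slack. For a resource $x$ of $v$, let $N_x(v)$ be the set of other vertices using $x$. For deleted $v$, define
$$M_v\triangleq\max_x\sum_{u\in N_x(v)}\min\{1,\theta_u/\theta_v\}.$$
Since $v$ has an out-neighbor, $1\le M_v\le\Delta$. Set $M_v=1$ for survivors. The next lemma says that, apart from slack, $\ln M$ falls by a constant on average along the flow.

*Lemma 3:* Under the assumptions of Theorem 1, every deleted vertex $v$ satisfies
$$\sum_{u:\,u\to v}\theta_u\ln\frac{M_u}{M_v}\ge\frac{a_v}{15}-\frac32\sigma_v(1+\ln\Delta).\tag{5}$$

*Proof:* See Appendix A. ■

*Proof of Theorem 1:* By (4) and Lemma 1,
$$\sum_{u\to v}\theta_u\ln\frac{M_u}{M_v}=\sum_{v\text{ deleted}}\sigma_v\ln M_v\le A\ln\Delta.$$
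Arcs entering survivors contribute nonnegative terms on the left. Summing (5) therefore gives
$$\frac Z{15}\le A\ln\Delta+\frac32A(1+\ln\Delta).$$
Lemma 2 with $k=3$ yields $W^*\le(406+675\ln\Delta)A$, which implies (2). The throughput bound follows from Fact 1. ■

## IV. TIGHTNESS OF THE THROUGHPUT GUARANTEE

One bad weight vector does not imply low throughput, because the queues may move away from it. We therefore construct an example that the queues cannot leave.

Let $f$ be positive and strictly increasing on the positive integers. The *$f$-deletion rule* is GWMAX with the score $W(v)/f(d)$.

*Theorem 2:* For every $n\ge2$ there is a CRN in the model of Section II, with $\Delta=2^{n+1}n^2+4n$ and $r^*\ge n$, in which every $f$-deletion rule has throughput at most 4 for all sufficiently large $V$. The achieved fraction is thus at most $(4+o(1))/\log_2\Delta$. The same bound holds for the weight ratio in one slot with equal weights.

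*Remark 2:* By Theorems 1 and 2, the choice $f(d)=d(d+1)$ is order-optimal among these rules. None of them has a constant guarantee, whereas GMM does.

### A. Construction

The transmitters are $x_1,\dots,x_n,q,q'$ and the receivers are $y_1,\dots,y_n,p,p'$. Each channel is accessible to only one link, and all PUs are always idle. For each index $i$ we create:

- the link $(x_i,y_i)$ with one channel, giving the *direct pair* $u_i$;
- the links $(x_i,p)$ and $(q,y_i)$ with $m_i=2^in^2$ channels each, whose pairs are the *spokes* of index $i$;
- the links $(x_i,p')$ and $(q',y_i)$ with $2i$ channels each, whose pairs are the *tags* of index $i$.

*Proposition 1:* Repeated deletion of a vertex of maximum degree removes all direct pairs and leaves at most four pairs.

*Proof:* We show by induction that, while some direct pair remains, each deletion removes either

1. the remaining direct pair of largest index, or
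2. a spoke of the largest remaining spoke index $i$, with $u_i$ already deleted.

Assume this has held so far. Then $u_1$ and all tags remain, as do all spokes of index less than $i$. If $u_j$ remains, so do all spokes of index $j$. The degree of $u_j$ is then $2m_j+4j$, which increases with $j$.

Let $S$ be the larger of the numbers of remaining spokes at $p$ and at $q$. A node attaining $S$ has a spoke of index $i$, and that spoke has degree at least $S-1+2i$. The other candidates are excluded as follows.

- A spoke of index $j<i$ has degree at most $S+2j<S-1+2i$.
- A tag of index 1 has degree at most $n(n+1)+m_1<2m_1$, which is less than the degree of $u_1$.
- Any other tag has degree at most $n(n+1)+S-m_1<S$.
- If $u_i$ remains, a spoke of index $i$ has degree at most $\sum_{j\le i}m_j+2i<2m_i+4i$.

This completes the induction. It also shows that $u_n$ has the largest initial degree, which gives the stated $\Delta$.

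A remaining direct pair is never isolated, so all direct pairs are deleted. Each survivor uses one of $p,q,p',q'$, so there are at most four. ■

### B. Queue Dynamics

*Proof of Theorem 2:* The $n$ direct pairs are compatible, so Proposition 1 proves the claim for equal weights.

Give each receiver its own commodity. For each link, let two packets of its receiver's commodity arrive at its transmitter in every slot. Scheduling the direct pairs shows that $r^*\ge n$.

Transmitters have no incoming links, so their backlogs never exceed $V+2$. A source backlog rises by at least one when it is at most $V$, and it falls by at most one otherwise. Hence it exceeds $V-1$ in every slot after the first $\lceil V\rceil$. From then on, all weights (1) lie in $(V-1,V+2]$.

Take $V>1$ so large that
$$\frac{V+2}{V-1}<\min_{1\le d<\Delta}\frac{f(d+1)}{f(d)}.$$
A vertex of minimum score then always has maximum degree. By Proposition 1, at most four packets leave the transmitters in each of these slots. Their backlogs are bounded, so the long-run admitted rate is at most 4. ■

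## V. FURTHER DISCUSSIONS

With non-orthogonal channels, conflicts need not be described by three resources. We now allow an arbitrary conflict graph of bounded interference degree. GMM retains a constant guarantee on such graphs, so one might expect Theorem 1 to extend with a different constant. It does not.

*Theorem 3:*

(a) If the interference degree is at most $k$, then for all positive weights and every integer $m\ge1$,
$$W^*\le\Big(1+k\big\lceil(\Delta+1)^{1/m}\big\rceil(8k^2)^m\Big)A.$$
For fixed $k$, the choice $m=\lceil\sqrt{\ln(\Delta+1)}\rceil$ gives $A\ge e^{-O(\sqrt{\log\Delta})}W^*$.

(b) There are absolute constants $k_0$ and $c>0$ such that, for all large $\Delta$, some weighted graph with maximum degree at most $\Delta$ and interference degree at most $k_0$ has
$$A\le e^{-c\sqrt{\ln\Delta}}\,W^*.$$

*Proof:* Parts (a) and (b) are proved in Appendices B and C. ■

*Remark 3:* The loss in (b) also occurs in throughput. Give each vertex $v$ its own link, end nodes, commodity and channel. Let two channels conflict exactly when their vertices are adjacent. Let the PU of $v$ be idle independently in each slot with probability $P_l=W(v)/\max_uW(u)$. Take $\rho_l=1$ and two arrivals per link per slot.

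Then $X_l(t)\le1$, and the backlogs eventually stay in $(V-1,V+2]$. The weights (1) are therefore $VP_l+O(1)$. Appendix C uses only strict comparisons among finitely many possible scores, so its bound on the output holds in each such slot when $V$ is large. The expected service of a schedule is proportional to its $W$-weight. The throughput is thus at most $e^{-c\sqrt{\ln\Delta}}r^*$.

## VI. CONCLUSIONS

We have shown that, with orthogonal channels and single transceivers, the $1/\Delta$ guarantee for GWMAX improves to order $1/\log\Delta$ and no further. When only a large constant bound on the interference degree is assumed, the worst-case weight ratio is $\exp(-\Theta(\sqrt{\log\Delta}))$. The best constant in Theorem 1 remains open, as does the smallest interference degree at which the logarithmic guarantee fails.

## APPENDIX A
## PROOF OF LEMMA 3

Scale all weights so that $\theta_v=1$, and write $d=d_v$ and $\sigma=\sigma_v$. Then $a_v=d$, $W(v)=d(d+1)$, and the inflow of $v$ is $d-\sigma$.

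Let $x_1$ attain the maximum in $M_v$, and let $x_2,x_3$ be the other resources of $v$. Partition $N(v)$ into $Q_1=N_{x_1}(v)$, $Q_2\subseteq N_{x_2}(v)$ and $Q_3\subseteq N_{x_3}(v)$, omitting empty parts. Define
$$T_i(\theta)\triangleq\sum_{u\in Q_i}\min\{\theta,\theta_u\}.$$
Then
$$T_i(1)\le T_1(1)=M_v,\qquad\sum_iT_i(1)=2d-\sigma\le2d.\tag{6}$$

Let $u\in Q_i$ be an in-neighbor of $v$. The set $(Q_i\cup\{v\})\setminus\{u\}$ lies in $N_{x_i}(u)$, and $\theta_v\ge\theta_u$. Hence $M_u\ge T_i(\theta_u)/\theta_u$. The left side of (5) is therefore at least $E_1-E_2-E_3$, where
$$E_1=\sum_u\theta_u\ln\frac1{\theta_u},\qquad E_2=\sum_i\sum_{u\in Q_i}\theta_u\ln\frac{T_i(1)}{T_i(\theta_u)},$$
$$E_3=\sum_{i\ge2}\sum_{u\in Q_i}\theta_u\ln\frac{T_1(1)}{T_i(1)}.$$
In these three sums, $u$ ranges over in-neighbors only.

*1) Lower bound on $E_1$:* If $\theta_{v,j}>0$, then (3) gives
$$\ln\frac1{\theta_{v,j}}\ge\ln\frac{j(j+1)}{d(d+1)}=\sum_{s=d+1}^j\ln\frac{s+1}{s-1}\ge\sum_{s=d+1}^j\frac2{s+1}.$$
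By (3) and (4), $\sum_{j\ge s}\theta_{v,j}\ge W(v)/s-\sigma$ for $s>d$. Exchanging the order of summation,
$$E_1\ge\sum_{s=d+1}^{\Delta}\frac2{s+1}\Big(\frac{W(v)}s-\sigma\Big)\ge2(d-\sigma)-2\sigma\ln\Delta.\tag{7}$$
The last step uses that $\sum_{s=d+1}^\Delta W(v)/(s(s+1))$ is at least the inflow, again by (3).

*2) Upper bound on $E_2$:* For $0<\theta<1$, let
$$I_i(\theta)=\sum_{u\in Q_i:\,\theta_u\le\theta}\theta_u,\qquad n_i(\theta)=|\{u\in Q_i:\theta_u>\theta\}|.$$
Then $T_i=I_i+\theta n_i$, and $T_i'=n_i$ except at finitely many points. Using $4I_i\theta n_i\le T_i^2$ and (6),
$$E_2=\sum_i\int_0^1\frac{I_in_i}{T_i}\,d\theta\le\frac14\sum_i\int_0^1\Big(\frac{I_i}\theta+n_i\Big)d\theta\le\frac{E_1}4+\frac d2.\tag{8}$$

*3) Upper bound on $E_3$:* Let $b=7/15$. We have $\ln y\le b+e^{-1-b}y$ for all $y>0$, and $2e^{-1-b}<0.462<b$. The inflow from $Q_i$ is at most $T_i(1)$. There are at most two parts besides $Q_1$, so (6) gives
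$$E_3\le\sum_{i\ge2}T_i(1)\ln\frac{T_1(1)}{T_i(1)}\le b\sum_iT_i(1)\le\frac{14d}{15}.\tag{9}$$

Combining (7), (8) and (9),
$$E_1-E_2-E_3\ge\frac34E_1-\frac d2-\frac{14d}{15}\ge\frac d{15}-\frac32\sigma(1+\ln\Delta).\qquad■$$

## APPENDIX B
## PROOF OF THEOREM 3(a)

For $\theta>0$, let $G_\theta$ be the subgraph induced by the vertices with $\theta_v>\theta$. Let $\delta_v(\theta)$ be the degree of $v$ in $G_\theta$, and let
$$s_v(\theta)=\max\{j\ge0:j(j+1)\theta\le W(v)\}-\delta_v(\theta),$$
where $j$ is an integer. Set both quantities to zero if $v\notin G_\theta$.

For $\theta<\theta_v$, inequality (3) shows that $s_v(\theta)$ counts the indices $j>d_v$ with $\theta_{v,j}\le\theta\le W(v)/(j(j+1))$. Hence $s_v\ge0$ and $\int_0^\infty s_v\,d\theta=\sigma_v$.

For $D\ge1$, define
$$Y(D)\triangleq\int_0^\infty\sum_{v:\,\delta_v(\theta)\ge D}\delta_v(\theta)\,d\theta.$$
Then $Y(1)=2Z$, and $Y(D)=0$ for $D>\Delta$.

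Put $\lambda=\lceil(\Delta+1)^{1/m}\rceil$, $R=2k\lambda$ and $\theta'=\theta/R^2$. For fixed $\theta$, we count in two ways the ordered adjacent pairs $(v,u)$ with
$$\delta_v(\theta)\ge D\quad\text{and}\quad\delta_u(\theta')>\lambda\delta_v(\theta).$$

First fix $v$ with $\delta=\delta_v(\theta)\ge D$. Since $R\delta(R\delta+1)\theta'\le\delta(\delta+1)\theta\le W(v)$, we have $\delta_v(\theta')\ge R\delta-s_v(\theta')$. The Caro–Wei bound, applied to the neighborhood of $v$ in $G_{\theta'}$, gives $\sum_u1/\delta_u(\theta')\le k$ over that neighborhood. So at most $k\lambda\delta=R\delta/2$ of these neighbors have $\delta_u(\theta')\le\lambda\delta$. Thus $v$ is the first entry of at least $R\delta/2-s_v(\theta')$ pairs.

Next fix a vertex $u$ that is the second entry of some pair, so that $\delta_u(\theta')>\lambda D$. Its partners induce a graph with degrees less than $\delta_u(\theta')/\lambda$ and independence number at most $k$. Their number is at most
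$$k\big(\delta_u(\theta')/\lambda+1\big)\le2k\,\delta_u(\theta')/\lambda.$$

Integrating both counts, with $d\theta=R^2d\theta'$ and Lemma 1,
$$\frac R2Y(D)-R^2A\le\frac{2kR^2}\lambda Y(\lambda D).$$
Equivalently, $Y(D)\le4k\lambda A+8k^2Y(\lambda D)$. Since $\lambda^m>\Delta$, iterating $m$ times gives $2Z\le8k\lambda(8k^2)^{m-1}A$. Lemma 2 completes the proof. ■

## APPENDIX C
## PROOF OF THEOREM 3(b)

We build many classes of cliques in which (3) is nearly an equality. GWMAX will erase all of these cliques and keep only vertices attached at the boundary of the construction.

### A. Construction

Fix an integer $h\ge3$, and put $\eta=2\cdot4^{-h}$ and $\kappa=1-5\eta$. The *levels* are $y=0,\dots,h^2$. Level $y$ lies in *block* $\beta(y)=\lceil y/h\rceil$. Define
$$g_0=4^{h+1},\qquad g_\beta=3\cdot4^{h-\beta}\ \ (1\le\beta\le h),\qquad D_y=384\cdot4^{h+y}.$$

*Hubs.* For every *class* $i=0,\dots,4^h$ and every block $\beta$, create $4^ig_\beta$ disjoint cliques, called *hubs of type* $(i,\beta)$. A hub consists of one *batch* for each level $y$ in its block. This batch has $D_y$ vertices, each of weight $4^{-i}\kappa^{i+2y}$, and is divided into 384 equal numbered *cells*.

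*Steps.* For an integer *lag* $a\ge1$, define the *increment* $m=a/2$ if $a$ is even and $m=(a-3)/2$ if $a$ is odd. Call $(y,a)$ a *step* if $m\le h$ and $y+m\le h^2$. Its *target* $z$ and *shift* $j$ are
$$z=\begin{cases}y+m-1,&\text{if }\beta(y+m)>\beta(y),\\ \max\{0,y+m\},&\text{otherwise},\end{cases}\qquad j=a-2(z-y).$$
Then $j\in\{0,1,2,3,5\}$, $|\beta(z)-\beta(y)|\le1$, and $2^jD_z=2^aD_y$.

*Suppliers.* For each step $(y,a)$ with $i+j\le4^h$, every cell of class $i$ and level $y$ is completely joined to $2^j$ batches of class $i+j$ and level $z$. These are its *suppliers at lag $a$*. If $j=0$, the supplier is the level-$z$ batch of the cell's own hub. Such steps account for all edges between different batches of a hub.

For $j>0$, suppliers are chosen as follows. For each combination $(i,\beta,j,\beta')$ that occurs, with $\beta=\beta(y)$ and $\beta'=\beta(z)$, split the hubs of type $(i+j,\beta')$ into groups of $2^j$. Distribute the pairs (hub of type $(i,\beta)$, cell number) equally among the groups. Each group receives
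$$384\cdot2^{-j}g_\beta/g_{\beta'}\tag{10}$$
pairs. This is a bounded integer: the ratio $g_\beta/g_{\beta'}$ is $1$, $4$ or $16/3$, except when $\beta'<\beta$, in which case $j=3$ and the ratio is $1/4$ or $3/16$. A cell uses the level-$z$ batches of its assigned group.

The vertices supplied by a batch are its *clients*. A vertex of a supplier at lag $a$ has $4^{-j}\kappa^a$ times the weight of its client.

*Lemma 4:* A batch of level $z$ has at most $D_z$ clients. If its class is at least 5 and $\beta(z)<h$, it has at least $(1-\eta)D_z$ clients.

*Proof:* First assume that the class is at least 5 and $\beta(z)<h$. By (10), a step $(y,a)$ with target $z$ contributes $D_z2^{-a}g_{\beta(y)}/g_{\beta(z)}$ clients. The same formula holds when $j=0$, and different steps contribute different clients.

Let $\pi(m)$ be the sum of $2^{-a}$ over the lags with increment $m$. Then
$$\pi(-1)=\tfrac12,\qquad\pi(0)=\tfrac18,\qquad\pi(m)=\tfrac98\,4^{-m}\ \ (m\ge1).$$
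We list all contributions in units of $D_z$.

For $z=0$, they total $\pi(-1)+\pi(0)+\pi(1)+\frac3{16}\pi(-1)=1$.

For $z\ge1$, first consider the levels $y=z-s\ge0$ with $0\le s<h$.

- If $y$ is in the block of $z$, increment $s$ contributes $\pi(s)$.
- If $y\ge1$ is in the preceding block, increment $s+1$ contributes $4\pi(s+1)=\pi(s)$.
- If $y=0$, increment $s+1$ contributes $\frac{16}3\pi(s+1)=\sum_{m\ge s}\pi(m)$.

These terms sum to between $\frac12-\frac32 4^{-h}$ and $\frac12$.

If $z+1$ is in the same block as $z$, the only other contribution is $\pi(-1)=\frac12$, from level $z+1$. Otherwise level $z+1$ contributes $\frac18$, and the steps with $y+m=z+1$ from the block of $z$ contribute $\sum_{m=1}^h\pi(m)=\frac38(1-4^{-h})$. In both cases the total lies in $[1-\eta,1]$.

For the remaining batches, some of these contributions may be absent, and no others occur. ■

*Drains.* To every hub with $i<5$ or $\beta=h$, attach a new clique, its *drain*. For each level $y$ of the hub, the drain contains a set $\Gamma_y$ of $hD_y$ vertices, each of weight
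$$16h^2\,4^{-i}(1+1/h)^{3(y^+-y)},$$
where $y^+$ is the top level of the hub. Completely join just enough vertices of $\Gamma_y$ to the level-$y$ batch, as additional clients, to give it exactly $D_y$ clients.

Now every batch of level $y$ has between $(1-\eta)D_y$ and $D_y$ clients. The neighbors of a batch vertex are its batch-mates, its clients and the vertices of its suppliers.

Groups were assigned once for each combination $(i,\beta,j,\beta')$. By (10), each hub is therefore adjacent to a bounded number of hubs. Hubs and drains are cliques, so the interference degree is at most an absolute constant $k_0$.

### B. The Run of GWMAX

The *predecessors* of a batch vertex are the vertices of its suppliers. The predecessors of a vertex in $\Gamma_y$ are the vertices of its hub's level-$y$ batch and of the sets $\Gamma_{y'}$, $y'>y$, in its drain.

*Lemma 5:* GWMAX deletes no vertex while one of its predecessors remains.

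*Proof:* Let $v$ be the first vertex deleted in violation of the claim. Just before its deletion, every remaining batch vertex still has all its clients. In each of three cases we find a vertex $u$ of strictly smaller score, which is a contradiction.

*Case 1: $v$ lies in a batch of level $y$.* Let $a$ be the largest lag at which $v$ has a nonempty supplier, with target $z$ and shift $j$. Let $u$ lie in the fullest supplier at this lag, and let that supplier have $r\ge1$ remaining vertices. Then
$$\deg v+1\le2D_y+\sum_{a'=1}^{a-1}2^{a'}D_y+2^jr=2^j(D_z+r).$$
Since $\eta D_z\ge1$,
$$\deg u\ge(1-\eta)D_z+r-1\ge(1-2\eta)(D_z+r).$$
We have $W(u)=4^{-j}\kappa^aW(v)$ and $\kappa<(1-2\eta)^2$, so $u$ has the smaller score.

*Case 2: $v\in\Gamma_y$, and some $u\in\Gamma_{y'}$ with $y'>y$ remains in its drain.* Then $\Gamma_y$ is intact, so the drain has $r>hD_y$ remaining vertices. Hence
$$\deg v\le r-1+D_y\le(1+1/h)\deg u.$$
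Since $W(v)\ge(1+1/h)^3W(u)$, the vertex $u$ has the smaller score.

*Case 3: $v\in\Gamma_y$, and all higher sets of its drain are empty.* Then some vertex $u$ of the level-$y$ batch remains. We have
$$\deg v+1\le(4h/3+1)D_y\le2hD_y,\qquad\deg u>D_y/2.$$
The score of $v$ is thus at least $4^{1-i}/D_y^2$, and the score of $u$ is less than this. ■

By Lemma 5, a remaining batch vertex keeps its clients and is never isolated. Hence every batch vertex is deleted, and the output has at most one vertex from each drain. Therefore
$$A\le16e^3h^2\Big(5\sum_\beta g_\beta+(4^h+1)g_h\Big)=O(h^24^h).$$

An edge between different hubs changes the class by between 1 and 5. We may thus choose one vertex from every hub of type $(i,0)$ with $i$ divisible by 6 and obtain an independent set. Since $\kappa^{4^h}=(1-10\cdot4^{-h})^{4^h}$ is bounded away from zero,
$$W^*\ge\frac{4^h}6\,g_0\,\kappa^{4^h}=\Omega(16^h).$$

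All lags are at most $2h+3$, so all degrees are at most $2^{2h+4}D_{h^2}=4^{h^2+O(h)}$. Given a large $\Delta$, take the largest $h$ for which this bound is at most $\Delta$. Then $h=\sqrt{\log_4\Delta}-O(1)$, and
$$\frac A{W^*}=O(h^24^{-h})\le e^{-c\sqrt{\ln\Delta}}$$
for an absolute constant $c>0$. ■
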